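# THE EXACT STREAMING APPROXIMATION THRESHOLD FOR THE MULTIPLE-CHOICE KNAPSACK PROBLEM IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary search algorithm of He, Leung, Lee and Pinedo estimates the optimum of the $d$-dimensional Multiple-Choice Knapsack Problem within a ratio close to $1+2d$. It only scans the items repeatedly and stores a few numbers. We determine how good a scanning algorithm with small memory can be. Let $d$ and $\epsilon>0$ be fixed, let the input numbers be polynomially bounded in the number $n$ of items, and let $\rho(d)$ be the integer nearest to $\sqrt{d+1}$. One pass and polylogarithmic memory suffice for the ratio $\rho(d)+\epsilon$. The algorithm is deterministic if the items arrive class by class, and randomized otherwise. For $d\ge2$, every ratio below $\rho(d)$ forces the product of passes and memory to be $\Omega(n)$. For every non-integer ratio above $\rho(d)$, with items arriving class by class, we also determine the exponent of the polylogarithm up to an additive 6.

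**Mathematics Subject Classification.** 68Q25, 68W27, 90C27.

**Keywords.** Multiple-choice Multidimensional Knapsack Problem (MMKP), Streaming algorithm, Worst-case performance ratio, Judicious partition.

## 1. Introduction

An instance of the Multiple-choice Multidimensional Knapsack Problem (MMKP) consists of a positive integer capacity $b$ and $n$ items, divided into classes $N_1,\ldots,N_m$. Each item $e$ has a positive integer profit $c(e)$ and a weight vector $a(e)=(a^1(e),\ldots,a^d(e))\in\{0,\ldots,b\}^d$. Writing $c(X)$ and $a(X)$ for sums over a set $X$ of items, the problem is:

$$
\begin{aligned}
\text{maximize}\quad & c(X)\\
\text{subject to}\quad & a^h(X)\le b, && h=1,\ldots,d,\\
& |X\cap N_i|\le 1, && i=1,\ldots,m.
\end{aligned}
$$

A set satisfying the class constraints is a *selection*, and $f^*$ denotes the optimal value. Unequal capacities can be made equal by scaling. The case $d=1$ is the Multiple-Choice Knapsack Problem (MCKP). An algorithm has *ratio* $\alpha$ if it returns $f^0$ with $f^0\le f^*\le\alpha f^0$. A randomized algorithm must do so with probability at least $2/3$.

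Gens and Levner [10] obtained the ratio 5 for MCKP by approximate binary search. He, Leung, Lee and Pinedo [12] improved it to $3+2^{-t}$, and obtained $1+2d+2^{-t}$ for MMKP. With free access to the input, much better ratios are possible: for fixed $d$ there is a polynomial time approximation scheme (Frieze and Clarke [9] without classes, Patt-Shamir and Rawitz [14] with classes). Without classes, the ratio $d+1$ is attainable in linear time [4], and $3/2+\epsilon$ in near-linear time when $d=2$ [3].

The algorithm of [12], however, does not need free access. It reads the classes in order $O(t+\log m)$ times and remembers a constant number of values. This suggests a question: *what is the best ratio of an algorithm that scans the items and has little memory, and how much memory does each ratio cost?*

Related streaming work concerns submodular objectives without classes, and allows memory that grows with the size of a solution. For monotone objectives, Yu, Xu and Cui [15] achieve $1+2d+\epsilon$ in one pass. Hajiaghayi, Mittal and Monemizadeh [11] achieve the optimal $2+\epsilon$ for $d=1$. They also show that, for non-monotone objectives, the precision of the weights affects the memory needed.

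The closest result is due to Doron-Arad, Kulik and Manurangsi [8]. For the problem without classes they give an offline algorithm with ratio $O(\sqrt d)$ and running time $(d\log b)^{O(d^2)}$ plus a polynomial. They also prove a hardness result of order $\sqrt d$, which concerns running time and assumes Gap-ETH. Our results give the exact threshold for every $d$ in the streaming model, allow classes, and need no complexity assumption.

In our model, the input is a read-only list of items, each with its class index. A *pass* reads the list from left to right. The list is in *class order* if the items of each class are consecutive; we assume this until Section 6. The algorithm knows $b$ and an integer $\lambda\ge2$ such that $n$, $m$, $b$ and all profits are at most $2^\lambda$. Memory is counted in bits, and output is write-only. The dimension and the target ratio are constants, on which the $O$- and $\Omega$-notation may depend.

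Let $\rho(d)$ be the least positive integer $k$ with $k(k+1)>d$. Equivalently, it is the integer nearest to $\sqrt{d+1}$. For $k\ge\rho(d)$ define

$$
J=J(d,k)=\max\{j\in\{0,\ldots,k\}: j(2k+1-j)\le d\}
=\Big\lfloor k+\tfrac12-\sqrt{(k+\tfrac12)^2-d}\Big\rfloor .
$$

For a positive integer $k$ and a ratio $\alpha$ with $k<\alpha<k+1$, we prove the following about algorithms with $P$ passes and $M$ bits.

- If $k<\rho(d)$, then $PM=\Omega(n)$, even with randomization and $b=O(n)$.
- If $k\ge\rho(d)$, then one deterministic pass with $M=O(\lambda^{4J+4})$ suffices. A second pass lists a solution of value at least $f^0$.
- If $k\ge\rho(d)$ and $J\ge1$, then $PM=\Omega((\lambda/\log\lambda)^{4J-2})$, even with randomization.

Thus the threshold is 1 for $d=1$, it is 2 for $2\le d\le5$, it is 3 for $6\le d\le11$, and so on. For $d=100$ it is 10, against the ratio 201 approached in [12]. Our constants grow at least exponentially as $\alpha$ approaches $k$, so the algorithm is of theoretical interest. We do not decide whether the threshold itself is attained.

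Section 2 gives a branching algorithm with prices, which handles items of small profit. Section 3 shows that nearly a $1/k$ share of the optimum survives rounding of the weights. Section 4 combines these into the one-pass algorithm. Section 5 proves the lower bounds, and Section 6 treats arbitrary item order.

## 2. A branching algorithm with prices

In Sections 2–4, fix an integer $k\ge\rho(d)$ and $\epsilon>0$. Let $\delta$ be a negative power of two with $12d\delta\le\epsilon/(k+\epsilon)$, and put

$$
s=\min\{d,4J+2\},\qquad K=2^{1/\delta}/\delta,\qquad q=K+d.
$$

Call an integer *round* if it equals $z2^t$ for integers $0\le z\le4/\delta$ and $t\ge0$. There are $O(\lambda)$ round numbers up to $2^{O(\lambda)}$. For an integer $x\ge0$, let $\langle x\rangle$ be the largest round number not exceeding $x$. Then

$$
\langle x\rangle\le x\le(1+\delta/2)\langle x\rangle. \tag{2.1}
$$

Also, the least round number that is at least a real $x\ge0$ is at most $(1+\delta/2)x+1$.

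Let $\Theta$ be the set of powers of two in $[1/K,4^\lambda]$. For $\theta\in\Theta$, an item is *$\theta$-small* if $c(e)\le\theta$. Let $\Pi_\theta$ be the set of price vectors $p=(\theta/b)z$, where $z\in\{0,\ldots,2b\}^d$ has round entries and at most $s$ of them exceed $2K/\delta$. We have $|\Theta|=O(\lambda)$ and $|\Pi_\theta|=O(\lambda^s)$.

The following procedure replaces the density test of [12] by the usual Lagrangian test.

**Branching Algorithm BA($\theta,p$)**

**Step 0.** Set a total profit and a total weight vector to zero.

**Step 1.** Read the next class. Among its $\theta$-small items with $c(e)-p\cdot a(e)>0$, if there are any, choose the first that maximizes this difference. Add its profit and weight to the totals.

**Step 2.** If a class remains, go to Step 1. Otherwise STOP.

Let $X_p$ be the selection chosen. Only $c(X_p)$ and $a(X_p)$ are kept, so the procedure uses $O(\lambda)$ bits. These totals determine

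$$
C(\theta,p):=c(X_p)-p\cdot a(X_p)
=\sum_{i=1}^m\max\big(\{0\}\cup\{c(e)-p\cdot a(e):e\in N_i,\ c(e)\le\theta\}\big). \tag{2.2}
$$

A vector $r\in\{0,\ldots,b\}^d$ is *admissible* if at most $s$ of its entries are below $\delta b/2$. For such $r$ let

$$
D(\theta,r)=\min\Big\{K\theta,\ \min_{p\in\Pi_\theta}\big(C(\theta,p)+p\cdot r\big)\Big\}.
$$

Note that $r$ need not be known during the pass.

**Theorem 2.1.** *Let $\theta\in\Theta$ and let $r$ be admissible.*

(i) *If $R$ is a selection of $\theta$-small items with $a(R)\le r$ and $c(R)\le K\theta$, then $c(R)\le D(\theta,r)$.*

(ii) *There is a selection $Y$ of $\theta$-small items with $a(Y)\le r$ and $c(Y)\ge(1-\delta)D(\theta,r)-2d\theta$. Given the totals for all $p\in\Pi_\theta$, it can be listed in one more pass in class order, using $O(\lambda)$ additional bits.*

*Proof.*
(i) For every $p\in\Pi_\theta$, (2.2) gives $c(R)\le C(\theta,p)+p\cdot a(R)\le C(\theta,p)+p\cdot r$.

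(ii) Write $D=D(\theta,r)$, and consider the linear program

$$
V=\max\Big\{\sum_{p\in\Pi_\theta}\mu_p\,c(X_p):\ \sum_p\mu_p\,a(X_p)\le r,\ \sum_p\mu_p\le1,\ \mu\ge0\Big\}.
$$

We first show that

$$
V\ge(1-\delta)D-d\theta. \tag{2.3}
$$

We may assume $V<D$, so that $V<K\theta$. By duality there are $y\in\mathbb R^d_{\ge0}$ and $y_0\ge0$ with $y\cdot r+y_0=V$ and $y_0\ge c(X_p)-y\cdot a(X_p)$ for all $p\in\Pi_\theta$.

Let $z_h$ be the least round number that is at least $\min\{b,by_h/\theta\}$, and put $p=(\theta/b)z$. Then $z_h\le2b$. If $r_h\ge\delta b/2$, then $y_hr_h<K\theta$ gives $by_h/\theta<2K/\delta$. Since $2K/\delta$ is round, $z_h\le2K/\delta$ for these $h$. Hence $p\in\Pi_\theta$.

If $p_h<y_h$, then $z_h\ge b$, so $p_h\ge\theta$. In that case BA($\theta,p$) chooses no item with $a^h(e)\ge1$. It follows that $y\cdot a(X_p)\le p\cdot a(X_p)$, and so $y_0\ge C(\theta,p)$. Finally, $p_h\le(1+\delta/2)y_h+\theta/b$ for every $h$. Therefore

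$$
D\le C(\theta,p)+p\cdot r\le y_0+(1+\delta/2)\,y\cdot r+d\theta\le(1+\delta/2)V+d\theta,
$$

which implies (2.3).

Now find an optimal basic solution $\mu$ by enumerating bases. It has at most $d+1$ nonzero entries, with a common denominator of $O(\lambda)$ bits. The fractional selection $x=\sum_p\mu_p\mathbf 1_{X_p}$ has profit $V$ and weight at most $r$. In a new pass, rerun the corresponding copies of BA. At the end of each class we then know $x$ on that class, where it is supported on at most $d+1$ items.

We round $x$ during this pass. Let $Y$ be the set output so far. We keep a buffer of classes, each represented by its support. We also keep a budget vector, equal to the weight of $x$ on the classes read so far minus $a(Y)$. The *buffer program* maximizes profit over fractional selections of buffered items within the budget. The invariant is that this program is feasible, and that its value plus $c(Y)$ is at least the profit of $x$ on the classes read.

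Adding the next class to the buffer preserves the invariant. After doing so, compute an optimal vertex of the buffer program. Remove each class on which the vertex is integral, and output its chosen item, if any. This also preserves the invariant.

At most $d$ classes remain. Indeed, on each non-integral class there is a nonzero direction in which the vertex can move both ways without violating nonnegativity or the class constraint. Given $d+1$ such directions, some nontrivial combination would leave all $d$ weights unchanged, which is impossible at a vertex.

The buffer thus has constant size, and the budget always has the denominator of $\mu$, so $O(\lambda)$ bits suffice. At the end, feasibility gives $a(Y)\le r$, and the buffer program has value at most $d\theta$. Hence $c(Y)\ge V-d\theta$, and (2.3) finishes the proof. $\square$

## 3. A solution with slack

An optimal solution may fill every coordinate exactly, so its items cannot safely be exchanged for similar ones. We will see that, in each coordinate, the obstacle disappears once the two heaviest items are separated. This leads to a partition problem on a multigraph with $d$ edges.

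Bollobás and Scott [2] showed that a graph with $E$ edges has a partition into $l$ parts, each spanning at most $2E/(l(l+1))$ edges. We need one case of this bound, for multigraphs, and include a proof.

**Lemma 3.1.** *Let $l\ge1$. The vertices of a loopless multigraph with fewer than $l(l+1)$ edges can be partitioned into at most $l$ parts, each spanning at most one edge.*

*Proof.*
We use induction on $l$; the case $l=1$ is clear. Take a partition into $l$ possibly empty parts with the fewest edges inside parts. A vertex with $i$ edges inside its own part has at least $i$ edges to every other part, so its degree is at least $li$.

Suppose that some part spans two or more edges. If two of them share an end, that end has degree at least $2l$. Otherwise they form a matching, and one end from each of two of them gives two non-adjacent vertices of degree at least $l$. In both cases an independent set meets at least $2l$ edges. Make this set a part. Deleting it leaves fewer than $(l-1)l$ edges, and induction applies. $\square$

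To save memory we need a stronger partition. The *out-degree* of a vertex set is the number of arcs with their tail in the set, wherever their heads lie.

**Lemma 3.2.** *Let $k\ge\rho(d)$. The vertices of a loopless directed multigraph with $d$ arcs can be partitioned into at most $k$ parts such that each part spans at most one arc, and each part with two or more vertices has out-degree at most $4J+2$.*

*Proof.*
Put $\tau=2J+2$. Since $d<k(k+1)$, we have $J\le k-1$, and maximality of $J$ gives $d<(J+1)(2k-J)$. For every integer $l$,

$$
l(l+1)+(k-l)\tau=(J+1)(2k-J)+(l-J)(l-J-1)>d. \tag{3.1}
$$

Call a set *heavy* if it spans at most one arc and has out-degree at least $\tau$ in the original graph. As long as the remaining vertices contain a heavy set, remove an inclusion-minimal one and make it a part. If it has two or more vertices, it splits into two sets that are not heavy. Its out-degree is then at most $2(\tau-1)=4J+2$.

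Suppose that $\nu$ sets are removed. Then $\nu\tau\le d$, so (3.1) with $l=0$ gives $\nu<k$. The remaining vertices span at most $d-\nu\tau$ arcs, which is less than $(k-\nu)(k-\nu+1)$ by (3.1). Lemma 3.1 splits them into at most $k-\nu$ parts, each spanning at most one arc. None of these parts is heavy, so each has out-degree below $\tau$. $\square$

A *pattern* is a pair $(H,h_0)$ with $H\subseteq\{1,\ldots,d\}$, $|H|\le s$ and $h_0\in\{1,\ldots,d\}$.

**Theorem 3.3.** *Let $k\ge\rho(d)$, and suppose that no item has profit at least $f^*/k$. Then there are a pattern $(H,h_0)$ and a feasible selection $F$ with $c(F)\ge(1-4d\delta)f^*/k$ such that:*

(i) *for every $h\notin H$, we have $a^h(F)\le(1-\delta)b$;*

(ii) *for every $h\in H\setminus\{h_0\}$, some $u_h\in F$ satisfies $a^h(F\setminus\{u_h\})\le(1-\delta)(b-a^h(u_h))$.*

*Proof.*
Let $S$ be an optimal solution; it has at least two items. For each $h$, let $u_h$ be a heaviest item of $S$ in coordinate $h$, and let $v_h$ be a heaviest item of $S\setminus\{u_h\}$ in that coordinate. Draw an arc, numbered $h$, from $u_h$ to $v_h$.

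Apply Lemma 3.2 and let $A$ be the most profitable part. Then $c(A)\ge f^*/k$, so $|A|\ge2$. Hence $H_0=\{h:u_h\in A\}$ has at most $s$ elements. Let $h_0$ be the number of the arc inside $A$ if there is one, and let $h_0=1$ otherwise.

Consider any $h$ whose arc is not inside $A$, and put $A_h=A\setminus\{u_h\}$. If $u_h\in A$, let $\beta_h=b-a^h(u_h)$ and $w=v_h$. Otherwise let $\beta_h=b$ and $w=u_h$. In both cases $w\in S\setminus A$, and

$$
a^h(A_h)+a^h(w)\le\beta_h,\qquad a^h(e)\le a^h(w)\quad\text{for all }e\in A_h.
$$

If $a^h(A_h)\le(1-\delta)\beta_h$, put $G_h=\emptyset$. Otherwise every item of $A_h$ weighs less than $\delta\beta_h$ in coordinate $h$. Greedily form disjoint groups in $A_h$ with weights in $[\delta\beta_h,2\delta\beta_h)$, until less than $\delta\beta_h$ is left. This yields more than $(1-2\delta)/(2\delta)\ge1/(4\delta)$ groups. Let $G_h$ be the least profitable one. In either case,

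$$
c(G_h)\le4\delta\,c(A),\qquad a^h(A_h\setminus G_h)\le(1-\delta)\beta_h. \tag{3.2}
$$

Let $F$ be $A$ with all the sets $G_h$ deleted, and let $H=\{h\in H_0:u_h\in F\text{ or }h=h_0\}$. The bound on $c(F)$ follows from (3.2). If $h\notin H$, then arc $h$ is not inside $A$ and $u_h\notin F$, so (3.2) gives (i). If $h\in H\setminus\{h_0\}$, then arc $h$ is not inside $A$ and $u_h\in F$, so (3.2) gives (ii). $\square$

## 4. A one-pass algorithm

Three known ideas enter here. Enumerating the profitable items and treating the others by linear programming is the scheme of [9]. Rounding both a weight and its complement comes from [8]. The fact that one coordinate can be treated exactly, and so needs no slack, is used in [3].

The *type* of an item $e$ with respect to a pattern $(H,h_0)$ consists of:

- the number $\langle c(e)\rangle$;
- the pair $(\langle a^h(e)\rangle,\langle b-a^h(e)\rangle)$ for each $h\in H$;
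- the number $\lfloor 2q\,a^h(e)/(\delta b)\rfloor$ for each $h\notin H$.

Both entries of a pair are monotone in $a^h(e)$, so the pair takes $O(\lambda)$ values. There are therefore $O(\lambda^{s+1})$ types over all patterns. For each pattern and type we keep a list of at most $q$ items from distinct classes. Within a list, "lighter" and "heaviest" refer to coordinate $h_0$.

**One-Pass Algorithm($k,\epsilon$)**

**Step 0.** Make all lists empty. Start BA($\theta,p$) for all $\theta\in\Theta$ and $p\in\Pi_\theta$.

**Step 1.** Read the items, pass each to all copies of BA, and remember a most profitable item. For each pattern, insert the current item into the list of its type. If the list now has two items of one class, keep the lighter. If it then has $q+1$ items, delete the heaviest.

**Step 2.** After the pass, enumerate all $\theta\in\Theta$ and all selections $B'$ of at most $q$ stored items for which $r=(b,\ldots,b)-a(B')$ is admissible. For each, compute

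$$
c(B')+(1-\delta)D(\theta,r)-(|B'|+2d)\theta. \tag{4.1}
$$

**Step 3.** Let $f^0$ be the maximum of these values and of the largest profit of an item. STOP.

**Theorem 4.1.** *Fix $d$, an integer $k\ge\rho(d)$ and $\epsilon>0$. For input in class order, the One-Pass Algorithm has ratio $k+\epsilon$ and uses $O(\lambda^{s+2})$ bits, where $s=\min\{d,4J+2\}$. It performs $O(n\lambda^{s+1})+\lambda^{O(1)}$ arithmetic operations. A second pass within the same memory lists a feasible selection of profit at least $f^0$.*

*Proof.*
There are $O(\lambda^{s+1})$ lists and copies of BA, each using $O(\lambda)$ bits. As $q$ is constant, Step 2 takes $\lambda^{O(1)}$ operations. This gives the resource bounds.

For a pair $(\theta,B')$ of Step 2, take $Y$ from Theorem 2.1(ii). Omit its items whose classes meet $B'$, which loses at most $|B'|\theta$, and add $B'$. The result is feasible, and its profit is at least (4.1). A single item is also feasible. Hence $f^0\le f^*$, and the assertion about the second pass follows.

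It remains to bound $f^0$ from below. We may assume that no item has profit at least $f^*/k$. Take $F$, $(H,h_0)$ and the items $u_h$ from Theorem 3.3.

(a) *Choice of $\theta$.* Let $n_\theta$ be the number of items of $F$ with profit above $\theta$. Summing over all powers of two gives $\sum_\theta\theta n_\theta\le2c(F)$. Thus, among the $1/\delta$ largest powers of two not exceeding $\delta c(F)$, there is one with

$$
\theta n_\theta\le2\delta c(F),\qquad c(F)/K<\theta\le\delta c(F). \tag{4.2}
$$

Since $1\le c(F)\le4^\lambda$, this $\theta$ lies in $\Theta$. Let $B$ consist of the items of $F$ with profit above $\theta$, together with the $u_h$ for $h\in H\setminus\{h_0\}$. Then $|B|\le n_\theta+d\le q$. The selection $R=F\setminus B$ consists of $\theta$-small items, and $c(R)\le K\theta$.

(b) *Replacement of $B$ by stored items.* Once an item $e$ has been read, the list of its type always contains either an item of the same class that is no heavier than $e$, or $q$ items none of which is heavier than $e$. Indeed, the first alternative holds on insertion. It can fail only when the item in question is deleted as the heaviest of $q+1$, and then the second holds. The second persists, because the maximum weight in a full list never increases.

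Now replace the items of $B$ one at a time. At each replacement the other items occupy at most $q-1$ classes. So each $e\in B$ can be replaced by a stored item $e'$ of the same type with $a^{h_0}(e')\le a^{h_0}(e)$, keeping all classes distinct. Let $B'$ be the resulting selection and $r=(b,\ldots,b)-a(B')$. By (2.1), $c(B')\ge(1-\delta)c(B)$.

(c) *The residual capacity.* In coordinate $h_0$ no weight has increased, so $r_{h_0}\ge a^{h_0}(R)$.

For $h\notin H$, each replacement adds less than $\delta b/(2q)$. Theorem 3.3(i) therefore gives $r_h\ge a^h(R)+\delta b/2$.

For $h\in H\setminus\{h_0\}$, inequality (2.1) and Theorem 3.3(ii) give

$$
\begin{aligned}
a^h(B'\setminus\{u_h'\})+a^h(R)
&\le(1+\delta/2)\,a^h(F\setminus\{u_h\})\\
&\le(1+\delta/2)(1-\delta)\,(b-a^h(u_h))\\
&\le(1+\delta/2)^2(1-\delta)\,(b-a^h(u_h'))\le b-a^h(u_h').
\end{aligned}
$$

Thus $r\ge a(R)$, and $r$ is admissible because $|H|\le s$.

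It follows that Step 2 examines $(\theta,B')$, and Theorem 2.1(i) gives $D(\theta,r)\ge c(R)$. By (4.2), $(|B'|+2d)\theta\le(2+3d)\delta c(F)$. Hence

$$
f^0\ge\big(1-(3d+3)\delta\big)c(F)\ge\big(1-(7d+3)\delta\big)\frac{f^*}{k}\ge\frac{f^*}{k+\epsilon}. \tag{4.3}
$$

$\square$

In particular, for MCKP we may take $k=1$, and one pass with $O(\lambda^3)$ bits gives the ratio $1+\epsilon$.

## 5. Lower bounds

We reduce from multi-party set disjointness. A fixed number $\kappa\ge2$ of players hold sets $S_1,\ldots,S_\kappa\subseteq\{1,\ldots,T\}$. Either the sets are pairwise disjoint, or they have one common element and are otherwise disjoint. Every randomized blackboard protocol that distinguishes these cases with probability at least $2/3$ communicates $\Omega(T)$ bits [1].

Testing an equality with two opposite knapsack constraints is a standard device, used for example in [8]. A coordinate filled by one item, so that it conflicts with many others, appears in [6]. We combine the two: a coordinate will compare one pair of players exactly, and further pairs by orders of magnitude.

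Let $\kappa=k+1$ and $1\le j\le\kappa$. Call the first $j$ players *inner* and the others *outer*. Each coordinate $h$ will have an *owner*, a different player as its *partner*, and two functions

$$
g_h:\{1,\ldots,T\}\to\{1,\ldots,T\},\qquad t_h:\{1,\ldots,T\}\to\{0,\ldots,L\}.
$$

The coordinates are as follows.

- For each ordered pair $(u,w)$ of distinct inner players there is one coordinate with owner $u$ and partner $w$. It has $g_h(x)=x$ and $t_h(x)=0$.
- For each outer $u$ and inner $w$ there are two coordinates with owner $u$ and partner $w$. One has $g_h(x)=x$, and the other has $g_h(x)=T+1-x$.

Their number is

$$
j(j-1)+2j(\kappa-j)=j(2k+1-j). \tag{5.1}
$$

For an outer player $u$, let $\mathbf t_u(x)$ be the vector of the values $t_h(x)$ on the $2j$ coordinates it owns. We will choose these vectors so that:

(A) the entries of $\mathbf t_u(x)$ sum to $L$, for all $x$;

(B) for distinct outer players $u,v$, the pair $(\mathbf t_u(x),\mathbf t_v(x))$ determines $x$.

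Put $Q=\kappa(T+1)$ and $b=2Q^{L+1}$. For a player $u$ and an element $x$, the item $(u,x)$ has class $u$, profit 1 and weights

$$
a^h(u,x)=
\begin{cases}
b-(\kappa g_h(x)+\kappa-2)\,Q^{t_h(x)} & \text{if $u$ is the owner of $h$},\\
\kappa g_h(x)\,Q^{t_h(x)} & \text{if $u$ is the partner of $h$},\\
Q^{t_h(x)} & \text{otherwise}.
\end{cases}
$$

Since $\kappa g_h(x)+\kappa-2<Q$, all weights lie in $\{1,\ldots,b\}$, and an owner's weight exceeds $b/2$.

**Lemma 5.1.** *Assume* (A) *and* (B).

(i) *For every $x$, the items $(1,x),\ldots,(\kappa,x)$ form a feasible selection.*

(ii) *If $u\ne v$ and the items $(u,x)$ and $(v,y)$ fit together, then $x=y$.*

*Proof.*
(i) In each coordinate their weights sum to exactly $b$.

(ii) For a coordinate $h$ owned by $u$, feasibility gives

$$
Q^{t_h(y)}\le a^h(v,y)\le(\kappa g_h(x)+\kappa-2)\,Q^{t_h(x)}<Q^{t_h(x)+1}.
$$

So $t_h(y)\le t_h(x)$ on all coordinates owned by $u$. Equality holds on all of them, by (A) if $u$ is outer and trivially if $u$ is inner. If moreover $v$ is the partner of $h$, the middle inequality becomes $\kappa g_h(y)\le\kappa g_h(x)+\kappa-2$, so $g_h(y)\le g_h(x)$. The same statements hold with $(u,x)$ and $(v,y)$ exchanged.

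If both players are outer, (B) now gives $x=y$. If both are inner, the coordinates of $(u,v)$ and $(v,u)$ give $y\le x$ and $x\le y$. If exactly one is outer, the two coordinates of this pair give the same two inequalities. $\square$

**Theorem 5.2.** *Fix positive integers $d$ and $k$. Suppose that a randomized algorithm for $d$-dimensional MMKP has ratio $\alpha<k+1$, makes $P$ passes and uses $M$ bits. The following worst-case bounds hold, already for unit profits, positive weights and class order.*

(i) *If $k<\rho(d)$, then $PM=\Omega(n)$ on instances with $b=O(n)$.*

(ii) *If $k\ge\rho(d)$ and $J\ge1$, then $PM=\Omega\big((\lambda/\log\lambda)^{4J-2}\big)$.*

*Proof.*
Suppose that (5.1) is at most $d$ and that (A) and (B) hold. Repeat a coordinate if necessary to reach dimension $d$. Player $u$ forms its class from the items $(u,x)$ with $x\in S_u$. It pads the class to $T+1$ items with items of profit 1 and weight $(b,\ldots,b)$, which fit with no other item. Thus $n=Q$.

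By Lemma 5.1, $f^*=k+1$ if the sets have a common element, and $f^*=1$ if they are pairwise disjoint. The test $f^0>1$ distinguishes these cases. The players simulate the algorithm by writing its memory on the blackboard after each class. This takes $O(PM)$ bits, so $PM=\Omega(T)$.

(i) Take $j=\kappa$ and $L=0$. Then (5.1) equals $k(k+1)\le d$. There are no outer players, so (A) and (B) are vacuous. We have $b=2n$ and $T=\Omega(n)$.

(ii) Take $j=J$ and $T=\ell^{4J-2}$ for an integer $\ell\ge2$. Identify the elements $x$ with the polynomials $\pi_x$ of degree at most $4J-3$ with coefficients in $\{0,\ldots,\ell-1\}$. Give the outer players pairwise disjoint sets of $2J-1$ points from $\{1,\ldots,2J\kappa\}$.

The first $2J-1$ entries of $\mathbf t_u(x)$ are the values of $\pi_x$ at the points of $u$. They are nonnegative integers whose sum is at most $L:=\gamma\ell$, for an integer constant $\gamma$ depending only on $J$ and $\kappa$. The last entry is $L$ minus this sum, which gives (A). Two outer players have $4J-2$ points between them, and the values at these points determine $\pi_x$. This gives (B).

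Here $n\le b$ and $\log_2b=O(\ell\log\ell)$. For large $\lambda$ we can therefore choose $\ell=\Omega(\lambda/\log\lambda)$ with $b\le2^\lambda$, and the bound follows. $\square$

In (ii), further padding makes $n=2^\lambda$, so the bound also holds when all input numbers are at most $n$. In (i), every player owns a coordinate, so two items of one player never fit together. Hence the threshold $\rho(d)$ is also exact for the ordinary $d$-dimensional knapsack problem.

For fixed $t$, the binary search of [12] has $PM=O(\lambda^2)$. With so few resources a ratio linear in $d$ is unavoidable. To see this, let $d\ge2$ and $k=\lfloor(d+2)/4\rfloor$. Then either $k<\rho(d)$ or $J\ge2$. By Theorem 5.2, every algorithm with $PM=O(\lambda^5)$ has ratio at least $k+1>d/4$.

## 6. Extension to an arbitrary order of the items

In computing $f^0$, class order was used only to evaluate the sums (2.2). A sum of class maxima is a dominance norm in the sense of Cormode and Muthukrishnan [7], and it can be estimated by counting distinct elements.

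For fixed accuracy, the number of distinct elements in a stream over $\{1,\ldots,2^\lambda\}$ can be estimated in one pass with $O(\lambda)$ bits and success probability $2/3$ [13]. Take the median of $O(\log\lambda)$ copies and rescale. This gives a *counter* of $O(\lambda\log\lambda)$ bits whose output lies between $1-\delta$ times the true number and the true number. Its failure probability can be made any prescribed inverse polynomial in $\lambda$.

**Theorem 6.1.** *Fix $d$, an integer $k\ge\rho(d)$ and $\epsilon>0$. For items in arbitrary order, a randomized one-pass algorithm estimates $f^*$ with ratio $k+\epsilon$ using $O(\lambda^{s+3}\log\lambda)$ bits, where $s=\min\{d,4J+2\}$.*

*Proof.*
Fix $\theta\in\Theta$ and $p\in\Pi_\theta$. Put $\phi(e)=Kb\max\{0,c(e)-p\cdot a(e)\}$ if $e$ is $\theta$-small, and $\phi(e)=0$ otherwise. Since $K\theta$ is an integer, $\phi(e)$ is an integer between $0$ and $K4^\lambda$.

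Let $0=z_0<z_1<\cdots$ be the round numbers in this range. For $l\ge1$, let $m_l$ be the number of classes containing an item with $\phi(e)\ge z_l$. Then

$$
\sum_{l\ge1}(z_l-z_{l-1})\,m_l=\sum_{i=1}^m\Big\langle\max_{e\in N_i}\phi(e)\Big\rangle .
$$

Estimate each $m_l$ by a counter that receives the class indices of the items with $\phi(e)\ge z_l$. There are $O(\lambda^{s+2})$ counters over all $\theta$ and $p$, so we can ensure that all succeed with probability at least $2/3$. In that event, dividing by $Kb$ and using (2.1), we obtain estimates with

$$
(1-2\delta)\,C(\theta,p)\le\widetilde C(\theta,p)\le C(\theta,p).
$$

Run the One-Pass Algorithm with $\widetilde C$ in place of $C$. The resulting values $\widetilde D$ satisfy $(1-2\delta)D\le\widetilde D\le D$. The upper inequality preserves $f^0\le f^*$, because the existence of $Y$ in Theorem 2.1(ii) does not depend on the order of the input. The lower inequality costs at most a further $2\delta c(F)$ in (4.3). Hence

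$$
f^0\ge\big(1-(7d+5)\delta\big)\frac{f^*}{k}\ge(1-12d\delta)\frac{f^*}{k}\ge\frac{f^*}{k+\epsilon}.
$$

The counters dominate the memory. $\square$

Randomization is necessary here. With unit profits and zero weights, $f^*$ is the number of distinct class indices. A deterministic one-pass algorithm needs linear memory to approximate this number within any constant ratio [5].

## References

[1] Z. Bar-Yossef, T.S. Jayram, R. Kumar and D. Sivakumar, An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* **68** (2004) 702–732.

[2] B. Bollobás and A.D. Scott, Judicious partitions of graphs. *Period. Math. Hungar.* **26** (1993) 125–137.

[3] K. Bringmann, A. Kulik and K. Węgrzycki, Fine-grained complexity of approximating vector knapsack: a faster algorithm and equivalence with $k$-SUM in 2D. Preprint arXiv:2608.27600 (2026).

[4] A. Caprara, H. Kellerer, U. Pferschy and D. Pisinger, Approximation algorithms for knapsack problems with cardinality constraints. *Eur. J. Oper. Res.* **123** (2000) 333–345.

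[5] A. Chakrabarti and S. Kale, Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics. In *Proc. of FOCS* (2016).

[6] C. Chekuri, K. Quanrud and M.R. Torres, $\ell_1$-sparsity approximation bounds for packing integer programs. Preprint arXiv:1902.08698 (2019).

[7] G. Cormode and S. Muthukrishnan, Estimating dominance norms of multiple data streams. In *Proc. of ESA* (2003).

[8] I. Doron-Arad, A. Kulik and P. Manurangsi, Fine grained lower bounds for multidimensional knapsack. Preprint arXiv:2407.10146 (2024).

[9] A.M. Frieze and M.R.B. Clarke, Approximation algorithms for the $m$-dimensional 0-1 knapsack problem: worst-case and probabilistic analyses. *Eur. J. Oper. Res.* **15** (1984) 100–109.

[10] G. Gens and E. Levner, An approximate binary search algorithm for the multiple-choice knapsack problem. *Inf. Process. Lett.* **67** (1998) 261–265.

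[11] M. Hajiaghayi, D. Mittal and M. Monemizadeh, Optimal streaming submodular maximization over matroids and knapsacks. Preprint arXiv:2612.11684 (2026).

[12] C. He, J.Y-T. Leung, K. Lee and M.L. Pinedo, An improved binary search algorithm for the Multiple-Choice Knapsack Problem. *RAIRO-Oper. Res.* **50** (2016) 995–1001.

[13] D.M. Kane, J. Nelson and D.P. Woodruff, An optimal algorithm for the distinct elements problem. In *Proc. of PODS* (2010).

[14] B. Patt-Shamir and D. Rawitz, Vector bin packing with multiple-choice. *Discrete Appl. Math.* **160** (2012) 1591–1600.

[15] Q. Yu, E.L. Xu and S. Cui, Streaming algorithms for news and scientific literature recommendation: submodular maximization with a $d$-knapsack constraint. Preprint arXiv:1603.05614 (2016).
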